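# On Learning Functions from Slightly Noisy and Very Noisy Samples

Claude

*Autonomous unpublished manuscript*

*learning theory, additive noise, computational complexity*

Suppose that a class of bounded real functions can be learned in polynomial time, under every input distribution, from samples corrupted by Gaussian noise of one fixed positive variance. We show that it can then be learned in polynomial time under Gaussian noise of every fixed variance. Multiplying the variance by ρ > 1 raises the number of examples from $m$ to $m^{\rho+o(1)}$ and costs a constant factor in accuracy. More generally, let $U$ be a polynomial of even degree $p$. Such a learner for the noise density $e^{-U}$ yields one for every noise with tails at most $2\exp(-(r/s)^p)$, for any fixed $s$, provided that the noise can also be sampled on its own. If learning parities with low noise is hard for quasi-polynomial circuits, the exponent ρ is optimal, and the tail condition is necessary among symmetric log-concave laws.

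## 1. Introduction

The main result is easiest to describe for Gaussian noise. We hold an efficient algorithm that learns an unknown function $f$ from random samples whose values carry noise of standard deviation 1/100, but the samples available to us carry noise of standard deviation 100. Averaging is unavailable, since on a large domain no point is sampled twice. Nor can any transformation of a noisy value make it more informative. It would seem that a new algorithm is needed. We show that the old one suffices. If we discard most of the samples by a suitable rule and rescale the values of the rest, the survivors look like samples of the same function $f$ with the smaller noise. They come from a different input distribution, but a distribution-free learner must succeed on that one too.

The question comes from Natarajan (1994), who showed that arbitrarily large additive noise need not prevent learning. His theorems assume an Occam approximation, which compresses the samples to a tolerance matched to the noise strength. They give efficient learners when this compression can be done efficiently. We ask whether tolerance of large noise needs any such structure, or whether it already follows from tolerance of small noise.

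If computation is ignored, Bartlett et al. (1996) show that, under mild conditions on the noise, learnability is governed by the fat-shattering function alone. For efficient learning, the principal general tool is the statistical query model of Kearns (1998), whose algorithms tolerate classification noise (Angluin and Laird (1988)) of any rate below 1/2. This too is a structural hypothesis, and some noise-tolerant classes violate it (Blum et al. (2003)). Blanc et al. (2025) give a general reduction between two adversarial noise models for distribution-free learners. We know of no earlier reduction that raises the strength of the Gaussian noise tolerated by an arbitrary efficient learner.

Our results concern distribution-free learning of functions with values in $[-1,1]$, under additive noise that is independent of the sample point.

1. Polynomial-time learnability is the same for all fixed positive Gaussian variances. Passing from $\sigma^2$ to $s^2>\sigma^2$ raises the number of examples to the power $s^2/\sigma^2+o(1)$ (Theorem 1).
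2. For even $p$, all noise densities $e^{-U}$ with $U$ a polynomial of degree $p$ admit the same efficiently learnable classes. Given samples of the noise, these classes are efficiently learnable under every noise whose tails are of order $p$, whatever its mean, shape or fixed strength (Theorem 2).
3. The same classes are learnable under Natarajan's $L_\infty$ noise, given noise samples, in time polynomial in the reciprocal of the probability that the noise falls near its extremes (Theorem 3). Without noise samples, unknown zero-mean noise with tails of order $p$ and a known bound on its strength can be handled with polynomially many examples and quasi-polynomial time (Theorem 4).
4. If learning parities with low noise is hard, the exponent in (1) is optimal (Theorem 5), and the tail condition in (2) is necessary for symmetric log-concave noise (Theorem 6).

The closest reductions are those of Lou et al. (2024), (2025), which convert one noise law into another and build on the rejection kernels of Brennan et al. (2018). They map each observation to an observation, and so cannot lower a Gaussian variance. Filtering the examples of a distribution-free learner goes back to Schapire (1990). The acceptance rule in Section 3 is known in quantum optics as Gaussian post-selection (Fiurášek and Cerf (2012)). Other borrowed ingredients are credited where they are used.

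## 2. Preliminaries

A *class* $F$ is a sequence of sets $F_n$, $n\ge2$, of functions $f:\{0,1\}^n\to[-1,1]$. The domain is immaterial to our positive results, since the filters never inspect a sample point. For a distribution $P$ on the domain,

$$L_1(f,g,P)=\int|f-g|\,dP .$$

Let $\nu$ be a real random variable. The subroutine EXAMPLE returns $(x,f(x)+\nu)$, where $x$ is drawn from $P$ and $\nu$ is independent of $x$. The subroutine NOISE returns a fresh copy of $\nu$. This is the statistical access to the noise from which Natarajan proposes to estimate its strength.

An algorithm *learns* $F$ *under* $\nu$ if, on input $n$ and $0<\epsilon\le1$, for every $f\in F_n$ and every $P$, it outputs with probability at least 3/4 a function $g$ with values in $[-1,1]$ and $L_1(f,g,P)\le\epsilon$. It may call both subroutines. It is *efficient* if its running time, and the time needed to evaluate $g$, are polynomial in $n/\epsilon$.

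A success probability of 2/3 is enough. Run the algorithm $r$ times with accuracy $\epsilon/10$ and take the pointwise median $g$ of the outputs $g_i$. Except with probability $e^{-\Omega(r)}$, at least $3r/5$ runs succeed. At each $x$, at least $r/10$ of the successful runs then have $|g_i(x)-f(x)|\ge|g(x)-f(x)|$. Hence $L_1(f,g,P)\le\epsilon$.

Throughout, $p\ge2$ is even and $q=p/(p-1)$. *Polynomial noise of degree $p$* has density $e^{-U}$, where $U$ is a real polynomial of degree $p$. Degree 2 gives the Gaussian laws. We say that $\nu$ has *tails of order $p$ and strength $s$* if

$$\mathbf{Pr}\{|\nu|>r\}\le2e^{-(r/s)^p}\quad\text{for all }r\ge0 .$$

Polynomial noise of degree at least $p$ has tails of order $p$, and so does bounded noise. Integrating the tail bound gives $\mathbf E\{\exp((|\nu|/s)^p/2)\}\le3$. Since $ab\le a^p/2+(2b)^q$ for $a,b\ge0$,

$$\mathbf E\{e^{|\lambda\nu|}\}\le3\exp\big((2s|\lambda|)^q\big). \tag{1}$$

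Algorithms read real numbers digit by digit, and noise parameters other than normalizing constants are rational. Polynomial noise can be generated to any inverse polynomial variation distance by numerical integration, so we assume that a learner for such noise does not call NOISE. We describe our reductions in exact arithmetic. The values they produce have polynomially bounded densities, so working to polynomially many digits changes the digits read by the learner with negligible probability.

We write $Z$ for a standard normal variable and $\varphi_\tau$ for the density of $\tau Z$, and we use the bound $\mathbf{Pr}\{|Z|>r\}\le e^{-r^2/2}$. Distances between probability laws are in total variation.

For $c\ge0$, let $P_c$ be the distribution with $dP_c$ proportional to $e^{cf(x)^2}dP$. Since $0\le f^2\le1$, we have $dP_c/dP\ge e^{-c}$, and so

$$L_1(f,g,P)\le e^cL_1(f,g,P_c). \tag{2}$$

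A *filter* is a randomized procedure that calls EXAMPLE once and either rejects or accepts with a pair $(x,z)$. All our reductions use the following lemma.

**Lemma 1:** Let $A$ learn $F$ under $\nu_0$, using at most $m$ examples on input $(n,\epsilon e^{-c})$. Suppose that a filter accepts with probability at least $\pi$. Suppose also that the law of an accepted pair is within $\delta/(2m)$ of the law of $(x,f(x)+\nu_0)$ with $x$ drawn from $P_c$. Run $A$ on accepted pairs, giving up after $2m/(\pi\delta)$ calls of the filter. Then, with probability at least $3/4-\delta$, the output satisfies $L_1(f,g,P)\le\epsilon$.

**Proof:** Without the cutoff, the first $m$ accepted pairs are independent, and their joint law is within $\delta/2$ of that of $m$ true examples for $P_c$ and $\nu_0$. They take at most $m/\pi$ calls in expectation, so the cutoff intervenes with probability at most $\delta/2$. Apply the guarantee of $A$ for the distribution $P_c$, and then (2). □

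If $f$ takes only the values $\pm1$, then $P_c=P$. For such classes, Theorems 1–4 also apply to learners designed for a single distribution.

## 3. Learning in the Presence of Gaussian Noise

**Theorem 1:** Fix $0<\sigma<s$, and let $\rho=s^2/\sigma^2$ and $c=(\sigma^{-2}-s^{-2})/2$. Let $A$ learn $F$ under the noise $\sigma Z$, using at most $m$ examples on input $(n,\epsilon e^{-c})$. Then, under the noise $sZ$, accuracy $\epsilon$ is attained with probability at least 2/3 by one run of $A$ and at most

$$48\,m\exp\left((\rho-1)\Big(\sqrt{\ln(24m)}+\frac1{\sigma\sqrt2}\Big)^2\right)=m^{\rho+o(1)}$$

calls of EXAMPLE. In particular, $F$ is efficiently learnable under $\sigma Z$ if and only if it is efficiently learnable under $sZ$.

**Proof:** We use the following filter with $\beta=1/(24m)$. It favors extreme values and then shrinks them.

> **Algorithm $A_1$**
> **input** $\sigma,s,\beta$
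> **begin**
> &emsp;let $R=1+\sigma\sqrt{2\ln(1/\beta)}$;
> &emsp;call EXAMPLE to get $(x,y)$, and let $z=y/\rho$;
> &emsp;**if** $|z|>R$ **then** reject;
> &emsp;**else** accept $(x,z)$ with probability $\exp\big(-(\rho-1)(R^2-z^2)/(2\sigma^2)\big)$;
> **end**

Fix $x$ and put $t=f(x)$. The density of $z$ is

$$\rho\,\varphi_s(\rho z-t)=\frac{\sqrt\rho}{\sigma\sqrt{2\pi}}\exp\left(-\frac{\rho z^2}{2\sigma^2}+\frac{zt}{\sigma^2}-\frac{t^2}{2s^2}\right).$$

Multiplying by the acceptance probability gives, for $|z|\le R$,

$$\sqrt\rho\;e^{-(\rho-1)R^2/(2\sigma^2)}\;e^{ct^2}\,\varphi_\sigma(z-t). \tag{3}$$

Thus an accepted pair has exactly the law of $(x,f(x)+\sigma Z)$, with $x$ drawn from $P_c$, conditioned on its second coordinate lying in $[-R,R]$. That event has probability at least $1-\beta$, so the conditioning changes the law by at most $\beta$.

By (3), the filter accepts with probability at least $\frac12e^{-(\rho-1)R^2/(2\sigma^2)}$. Lemma 1 with $\delta=1/12$ gives the stated bound. The converse implication is obtained by adding Gaussian noise to the examples. □

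## 4. Learning in the Presence of Light-Tailed Noise

The proof of Theorem 1 depends on both noises being Gaussian. We now relax this at both ends. We first produce small Gaussian noise from any noise with light tails. We then show that polynomial noise is very nearly a small Gaussian plus an independent variable, which we can add ourselves.

### 4.1 Producing Gaussian noise

Let $M(\lambda)=\mathbf E\{e^{\lambda\nu}\}$. Whatever the noise,

$$\mathbf E\{e^{\lambda(t+\nu)}\}=e^{\lambda t}M(\lambda),\qquad \varphi_\tau(z)\,e^{zt/\tau^2}=e^{t^2/(2\tau^2)}\varphi_\tau(z-t). \tag{4}$$

This suggests choosing the new value $z$ *before* seeing the example, and then accepting the example with probability proportional to $e^{\lambda y}/M(\lambda)$, where $\lambda=z/\tau^2$. To avoid having to know $M$, we let the example compete against samples of pure noise, with an acceptance rule of the form used by Barker (1965).

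Given $\tau>0$ and $0<\beta\le1/6$, put

$$R=1+\tau\sqrt{2\ln(1/\beta)},\qquad\Lambda=R/\tau^2 .$$

Suppose that $M$ is finite on $[-2\Lambda,2\Lambda]$, and let $W$ satisfy

$$M(2\lambda)\le W\,M(\lambda)^2\quad\text{for all }|\lambda|\le\Lambda . \tag{5}$$

> **Algorithm $A_2$**
> **input** $\tau,\beta,W$
> **begin**
> &emsp;let $J=\lceil e^{2\Lambda}W/\beta\rceil$;
> &emsp;draw $z$ with density $\varphi_\tau$, and let $\lambda=z/\tau^2$;
> &emsp;call EXAMPLE to get $(x,y)$;
> &emsp;make $J$ calls of NOISE to get $\nu_1,\dots,\nu_J$;
> &emsp;**if** $|z|>R$ **then** reject;
> &emsp;**else** accept $(x,z)$ with probability $e^{\Lambda+\lambda y}\big/\big(e^{\Lambda+\lambda y}+\sum_{j=1}^Je^{\lambda\nu_j}\big)$;
> **end**

**Claim 1:** Algorithm $A_2$ accepts with probability at least $1/(2J)$. The law of an accepted pair is within $2\beta$ of the law $Q$ of $(x,f(x)+\tau Z)$, where $x$ is drawn from $P_c$ and $c=1/(2\tau^2)$.

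**Proof:** Fix $x$ and $|z|\le R$, and put $t=f(x)$ and $H=e^{\Lambda+\lambda t}$. Then $1\le H\le e^{2\Lambda}$. The variables $X_0=e^{\lambda(y-t)}$ and $X_j=e^{\lambda\nu_j}$, $1\le j\le J$, are independent and identically distributed. With $S=X_1+\dots+X_J$, the probability of acceptance is

$$r=\mathbf E\left\{\frac{HX_0}{HX_0+S}\right\}.$$

Since $H\ge1$, symmetry gives

$$r\le H\,\mathbf E\left\{\frac{X_0}{X_0+S}\right\}=\frac H{J+1}\le\frac HJ .$$

For a lower bound, apply Jensen's inequality in $S$. With $Y=HX_0/(JM(\lambda))$,

$$r\ge\mathbf E\left\{\frac Y{1+Y}\right\}\ge\mathbf E\{Y\}-\mathbf E\{Y^2\}\ge\frac HJ\Big(1-\frac{HW}J\Big)\ge\frac HJ(1-\beta).$$

By (4), the unnormalized law of the accepted pairs is therefore

$$\frac{e^\Lambda}J\Big(\int e^{cf^2}dP\Big)\,h\,dQ,$$

where $0\le h\le1$ everywhere and $h\ge1-\beta$ when $|z|\le R$. Since $Q\{|z|\le R\}\ge1-\beta$, we have $\int h\,dQ\ge1-2\beta$. This gives the bound on the acceptance probability. Both $Q$ and the normalized law dominate the measure $h\,dQ$, so their distance is at most $2\beta$. □

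### 4.2 The Gaussian part of polynomial noise

**Claim 2:** Let $v=e^{-U}$ be the density of a polynomial noise of degree $p$. There are positive constants $K$, $c_1$ and $\ell_0$, depending only on $U$, with the following property. For each integer $\ell\ge\ell_0$, put $\tau^{-2}=K\ell^{p-2}$. Then one can generate, in time $e^{O(\ell^p)}$, a variable $\omega$ independent of $Z$ such that the law of $\tau Z+\omega$ is within $e^{-c_1\ell^p}$ of $v$.

**Proof:** Choose $c_0,C>0$, depending only on $U$, such that for real $w,h$ and for $\ell\ge1$,

$$\operatorname{Re}U(w+ih)\ge c_0|w|^p-C|h|^p-C, \tag{6}$$

$$|U'(\zeta)|\le C\ell^{p-1},\qquad|U''(\zeta)|\le C\ell^{p-2}\qquad\text{for complex }|\zeta|\le3\ell . \tag{7}$$

Inequality (6) follows by expanding $U$ and applying Young's inequality to the mixed terms. Let $K$ be an integer at least $\max(4C,16)$, and write $\kappa=\tau^{-2}$, so that $\kappa\ell^2=K\ell^p$. Below, $\ell$ is sufficiently large. Define

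$$\psi(w)=\int_{-\ell}^{\ell}v(w+ih)\,\varphi_\tau(h)\,dh .$$

This is a truncation of the classical inversion formula for Gaussian convolution (Hirschman and Widder (1955)). It is real, by conjugate symmetry. For $|h|\le\ell$ we have $C|h|^p\le\kappa h^2/4$, and $\mathbf E\{e^{Z^2/4}\}=\sqrt2$. Hence (6) gives

$$|\psi(w)|\le\sqrt2\,e^Ce^{-c_0|w|^p}. \tag{8}$$

We first show that $\psi*\varphi_\tau$ is close to $v$. Let $\hat v(\xi)=\int v(w)e^{-i\xi w}dw$. Shifting the line of integration, as (6) permits,

$$\int v(w+ih)e^{-i\xi w}dw=e^{-\xi h}\hat v(\xi). \tag{9}$$

Taking $h=-\ell\operatorname{sign}\xi$ shows that $|\hat v(\xi)|=O(e^{C\ell^p-\ell|\xi|})$. Also by (9), the transform of $\psi*\varphi_\tau$ is

$$\hat v(\xi)\,e^{-\tau^2\xi^2/2}\int_{-\ell}^\ell e^{-\xi h}\varphi_\tau(h)\,dh=\hat v(\xi)\,\mathbf{Pr}\{|\tau Z-\tau^2\xi|\le\ell\}.$$

So the transform of $v-\psi*\varphi_\tau$ is $\hat v(\xi)\,\mathbf{Pr}\{|\tau Z-\tau^2\xi|>\ell\}$. For $|\xi|\le\kappa\ell/2$ its modulus is at most $e^{-K\ell^p/8}$. The integral of its modulus over the remaining $\xi$ is $O(e^{(C-K/2)\ell^p})$. By Fourier inversion, $|v-\psi*\varphi_\tau|\le e^{-\ell^p}$ everywhere.

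Outside $[-2\ell,2\ell]$, the integral of $v+|\psi|*\varphi_\tau$ is $O(e^{-c_0\ell^p}+e^{-K\ell^p/2})$, by (6) and (8). Therefore

$$\int|v-\psi*\varphi_\tau|=e^{-\Omega(\ell^p)}. \tag{10}$$

We next show that $\psi$ is almost nonnegative. Fix $|w|\le\ell$ and write

$$\psi(w)=\frac1{i\tau\sqrt{2\pi}}\int_{w-i\ell}^{w+i\ell}\Phi(\zeta)\,d\zeta,\qquad\Phi(\zeta)=\exp\Big(-U(\zeta)+\frac\kappa2(\zeta-w)^2\Big).$$

By (7), $\kappa(y-w)-U'(y)$ is negative at $y=w-\ell/2$ and positive at $y=w+\ell/2$. Let $y$ be a zero between these points, and move the segment of integration to $\operatorname{Re}\zeta=y$.

On the two horizontal sides, $\operatorname{Re}\big((\zeta-w)^2\big)\le-3\ell^2/4$, so (6) gives $|\Phi|\le e^{C-K\ell^p/8}$. These sides contribute at most $\ell\sqrt\kappa\,e^{C-K\ell^p/8}\le e^{-\ell^p}$ in modulus.

On the new vertical side, the term linear in $h$ vanishes by the choice of $y$. This side contributes

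$$\Phi(y)\int_{-\ell}^\ell e^{-E(h)}\varphi_\tau(h)\,dh,\qquad E(h)=U(y+ih)-U(y)-ihU'(y).$$

Here $\Phi(y)>0$, and $|E(h)|\le\kappa h^2/4$ by (7). Since $|e^{-E}-1|\le e^{|E|}-1$, the real part of the integral is at least

$$\mathbf{Pr}\{|\tau Z|\le\ell\}-(\sqrt2-1)>0 .$$

Hence $\psi\ge-e^{-\ell^p}$ on $[-\ell,\ell]$.

Let $\psi_+$ equal $\max(\psi,0)$ on $[-\ell,\ell]$ and zero elsewhere. The last bound and (8) give $\int|\psi-\psi_+|=e^{-\Omega(\ell^p)}$, so (10) also holds for $\psi_+$. In particular $\int\psi_+$ is within $e^{-\Omega(\ell^p)}$ of 1, and (10) still holds after $\psi_+$ is normalized to a density.

Finally, on $[-\ell,\ell]^2$ the integrand defining $\psi$ and its first derivatives are bounded by $e^{O(\ell^p)}$. Riemann sums on a grid of size $e^{O(\ell^p)}$ therefore give a piecewise constant density within $e^{-\ell^p}$ of the normalized $\psi_+$. Draw $\omega$ from that density. □

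### 4.3 Noise with tails of order $p$

**Theorem 2:** Suppose that $F$ is efficiently learnable under one polynomial noise of degree $p$. Then, for every $s$, a single algorithm with access to NOISE learns $F$ under every noise with tails of order $p$ and strength $s$, in time $(n/\epsilon)^{O(1+s^q)}$. The implied constant depends only on the original noise and its learner.

**Proof:** Let the given learner $A$ run in time $(n/\epsilon)^d$. For a large constant $T_0$, put

$$T=\max\big(T_0,\lceil(n/\epsilon)^{2d}\rceil\big),\qquad\beta=1/(72T).$$

Apply Claim 2 with the least $\ell\ge\ell_0$ for which $e^{-c_1\ell^p}\le\beta$. Then $\ell^p=\Theta(\ln T)$. We use $A_2$ with the resulting $\tau$, and replace each accepted pair $(x,z)$ by $(x,z+\omega)$, with a fresh $\omega$.

We first check that $A$ needs at most $T$ examples. The change of distribution has

$$c=\frac1{2\tau^2}=O\big((\ln T)^{1-2/p}\big)=o(\ln T).$$

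On input $(n,\epsilon e^{-c})$, algorithm $A$ therefore takes time at most $\sqrt T\,e^{cd}$, which is at most $T$ if $T_0$ is large enough.

We next bound the cost of the filter. Since $\tau=\Theta(\ell^{1-p/2})$ and $\ln(1/\beta)=O(\ell^p)$,

$$R=O(\ell),\qquad\Lambda=O(\ell^{p-1}),\qquad\Lambda^q=O(\ln T). \tag{11}$$

By the Cauchy–Schwarz inequality, $M(\lambda)M(-\lambda)\ge1$. Hence $M(2\lambda)/M(\lambda)^2\le M(2\lambda)M(-\lambda)^2$, and (1) shows that (5) holds with

$$W=27\exp\big(3(4s\Lambda)^q\big).$$

By (11), $J=T^{O(1+s^q)}$.

By Claims 1 and 2, each pair given to $A$ is within $3\beta=1/(24T)$ of a true example for $P_c$ and the original noise. Lemma 1, with $m=T$ and $\delta=1/12$, gives success probability 2/3 after at most $48JT$ calls of the filter. Each call takes $O(J)$ arithmetic operations, and each $\omega$ takes time $T^{O(1)}$. □

**Corollary 1:** All polynomial noises of degree $p$ have the same family $\mathcal E_p$ of efficiently learnable classes, and $\mathcal E_2\subseteq\mathcal E_4\subseteq\mathcal E_6\subseteq\cdots$.

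**Proof:** Each polynomial noise of degree at least $p$ has tails of order $p$. □

### 4.4 Noise of known $L_\infty$ measure

In the $L_\infty$ model of Natarajan (1994), $\nu$ lies in $[-b,b]$. The learner knows a positive function $\gamma$ such that each of the intervals $[b-r,b]$ and $[-b,-b+r]$ has probability at least $\gamma(r)$. Here the strength of the noise can be removed from the exponent of the running time.

**Theorem 3:** Let $F\in\mathcal E_p$. There is a constant $C_0$ such that, with access to NOISE, $F$ can be learned in this model in time polynomial in $n/\epsilon$, $\ln(2+b)$ and $1/\gamma(1/\Lambda_0)$, where $\Lambda_0=C_0(\ln(n/\epsilon))^{1-1/p}$.

**Proof:** Follow the proof of Theorem 2, changing only $W$. By (11), we may choose $C_0$ so that $\Lambda\le\Lambda_0$. For $|\lambda|\le\Lambda$,

$$M(2\lambda)\le e^{|\lambda|b}M(\lambda),\qquad M(\lambda)\ge\gamma(1/\Lambda_0)\,e^{|\lambda|b-1}.$$

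So (5) holds with $W=e/\gamma(1/\Lambda_0)$. The only other dependence on $b$ is in the length of the numbers read. □

**Example 1:** For uniform noise on $[-b,b]$ we may take $\gamma(r)=\min(1,r/(2b))$. An efficient learner for any fixed Gaussian noise thus gives a learner for uniform noise whose running time is polynomial in $b$ as well as in $n/\epsilon$.

### 4.5 Noise that cannot be sampled

**Theorem 4:** Let $F\in\mathcal E_p$ and fix $s$. There is an algorithm that never calls NOISE and that learns $F$ under every zero-mean noise with tails of order $p$ and strength $s$. It uses $(n/\epsilon)^{O(1)}$ examples and time $(n/\epsilon)^{O(\ln(n/\epsilon))}$.

**Proof:** Choose the parameters as in Theorem 2 for accuracy $\epsilon^2/4$, but with $\beta=1/(192T)$. Suppose that we had a function $\hat M$ with $M\le\hat M\le(1+\beta)M$ on $[-\Lambda,\Lambda]$. In $A_2$, replace the sum over the noise samples by $J\hat M(\lambda)$.

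In the proof of Claim 1 we then have $r=\mathbf E\{Y/(1+Y)\}$ with $Y=HX_0/(J\hat M(\lambda))$. Hence $(1-2\beta)H/J\le r\le H/J$, and the claim holds with $3\beta$ in place of $2\beta$. After adding $\omega$, the distance is at most $4\beta=1/(48T)$. By Lemma 1, we obtain accuracy $\epsilon^2/4$ with probability at least $3/4-1/24$.

We find such an $\hat M$ by exhaustive search. Write $M(\lambda)=\sum_ja_j(\lambda/\Lambda)^j$. By (1) and (11),

$$2^j|a_j|\le\mathbf E\{e^{2\Lambda|\nu|}\}=T^{O(1)} .$$

So the first $j_0=O(\ln T)$ terms approximate $M$ within $\beta/4$ on $[-\Lambda,\Lambda]$. Round their coefficients to multiples of $\beta/(4j_0)$, and add $\beta/2$. The result lies between $M$ and $M+\beta$. Since the noise has zero mean, $M\ge1$, so this is a suitable $\hat M$. It belongs to a list of $T^{O(\ln T)}$ polynomials that does not depend on $\nu$.

Run the reduction once for each polynomial in the list, on one stored sequence of examples. Abandon a run if it meets a nonpositive value of $\hat M$ or exceeds its time bound. Clock the evaluation of each output $g$, and clip its values to $[-1,1]$. Select the output with least squared error on fresh examples.

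For each candidate $g$, the variable

$$(g(x)-y)^2-\nu^2=(g(x)-f(x))^2-2\nu\,(g(x)-f(x))$$

has mean $\int(g-f)^2dP$. It is bounded in modulus by $4+4|\nu|$, and hence is sub-Gaussian. By a union bound, $O(\epsilon^{-4}\ln^2T)$ fresh examples estimate all these means within $\epsilon^2/4$, with probability at least $23/24$. A candidate with $L_1$ error at most $\epsilon^2/4$ has mean squared error at most $\epsilon^2/2$. So, with probability at least 2/3, the selected candidate has mean squared error at most $\epsilon^2$, and hence $L_1$ error at most $\epsilon$. □

## 5. Limits on the Reductions

For $a\in\{0,1\}^k$ with $k\le n$, let $f_a(x)=(-1)^{a_1x_1+\dots+a_kx_k}$. For a function $k=k(n)$, let $\mathrm{PAR}_k$ be the class of these parities. The results of this section are conditional on the hardness of learning parities with low noise.

**Assumption LPN(α),** $0<\alpha<1$: Let $a$ be uniform in $\{0,1\}^k$. For every constant $C$ and all large $k$, no circuit of size $k^{C\ln k}$ finds $a$ with probability at least 1/2 from independent examples $(x,f_a(x))$, where $x$ is uniform in $\{0,1\}^k$ and each sign is reversed independently with probability $k^{-\alpha}$.

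Noise of rate about $k^{-1/2}$ underlies the cryptosystem of Alekhnovich (2003). For each $\alpha<1$, the attacks known to us take time exponential in a power of $k$.

Let $\nu$ have density $e^{-V}$, with $V$ even, convex and finite. For $w\ge0$ put

$$D(w)=V(w+1)-V(w-1).$$

This function is nonnegative and nondecreasing. If $y=f_a(x)+\nu$, then $|y|$ is independent of $x$ and is distributed as $|1+\nu|$. Given $x$ and $|y|=w$, the sign of $y$ differs from $f_a(x)$ with probability

$$\eta(w)=\frac1{1+e^{D(w)}} .$$

**Claim 3:** If $D(\theta)\ge\ln(8k)$ and $0<\pi\le\mathbf{Pr}\{|1+\nu|\ge\theta\}$, then $\mathrm{PAR}_k$ can be learned under $\nu$ from $N=\lceil16k/(\pi\epsilon)\rceil$ examples, in time polynomial in $n$ and $N$.

**Proof:** We apply the closure algorithm for parities (Helmbold et al. (1992)) to the most reliable examples. Identify $x$ with its first $k$ bits, and call an example *clear* if $|y|\ge\theta$. Store a clear example whenever $x$ is outside the span, over GF(2), of the points already stored. Output a parity that agrees with the stored signs.

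At most $k$ examples are stored, and they are chosen without reference to their signs. So all stored signs are correct with probability at least 7/8. In that case the output equals $f_a$ on the span of the clear points.

Among $N+1$ examples, at most $k$ are clear and outside the span of the other clear points. By symmetry, the expected $P$-measure of the complement of the final span is at most $k/(\pi(N+1))\le\epsilon/16$. This measure exceeds $\epsilon/2$ with probability at most 1/8. Since two parities differ by at most 2, the claim follows. □

The next claim is a form of the known conversion of sign noise into additive noise. Abbe and Boix-Adserà (2022) give such a conversion for parities with Gaussian noise.

**Claim 4:** Let $k(n)\to\infty$ with $\ln n=O(\ln^2k)$, and put $\eta=k^{-\alpha}$. Suppose that an efficient learner for $\mathrm{PAR}_k$ under $\nu$ uses at most $N$ examples at $\epsilon=1/8$, and that along an infinite sequence of $n$,

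$$N\cdot\mathbf{Pr}\Big\{D(|1+\nu|)>\ln\frac{1-\eta}\eta\Big\}\to0 . \tag{12}$$

Then LPN(α) is false.

**Proof:** Take an example with sign noise of rate $\eta$, and pad its point with $n-k$ random bits. Draw $\nu$ and put $w=|1+\nu|$. If $\eta(w)<\eta$, abort. Otherwise reverse the sign with probability $(\eta(w)-\eta)/(1-2\eta)$, and multiply it by $w$. The sign is now wrong with probability exactly $\eta(w)$.

The result can be coupled with a true example under $\nu$ so that the two agree unless we abort. By (12), the learner outputs $g$ with $L_1$ error at most 1/8 under the uniform distribution, with probability at least $3/4-o(1)$. The sign of such a $g$ is wrong on at most 1/8 of the cube.

For uniform $x$, the product of the signs of $g(x)$ and $g(x\oplus e_i)$ equals $(-1)^{a_i}$ with probability at least 3/4. Majority votes recover all the $a_i$ with probability $1-o(1)$.

All random choices in this procedure, including the draws of $\nu$ and the answers to NOISE, are independent of the given examples. We may therefore fix them, keeping only the polynomially many digits that can be read. For infinitely many $k$, this gives a circuit of size $n^{O(1)}=k^{O(\ln k)}$ with success probability above 1/2. □

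### 5.1 The exponent for Gaussian noise

**Theorem 5:** Assume LPN(α) for every $\alpha<1$. For every $\sigma>0$ there is a class with the following properties.

(a) It is efficiently learnable under $\sigma Z$ from $n^{1+o(1)}/\epsilon$ examples.

(b) For each fixed $s>\sigma$, every efficient learner for it under $sZ$ uses at least $n^{s^2/\sigma^2-o(1)}$ examples at $\epsilon=1/8$.

**Proof:** Take $\mathrm{PAR}_k$ with $k=\min\big(n,\lceil\exp(\sqrt{8\ln n}/\sigma)\rceil\big)$, so that $k=n^{o(1)}$.

Under $\sigma Z$ we have $D(w)=2w/\sigma^2$. Apply Claim 3 with $\theta=(\sigma^2/2)\ln(8k)$. For large $n$,

$$\mathbf{Pr}\{|1+\sigma Z|\ge\theta\}\ge\mathbf{Pr}\{\theta-1\le\sigma Z\le\theta\}\ge\varphi_\sigma(\theta)=n^{-1-o(1)} .$$

This proves (a).

Under $sZ$, the event in (12) requires $|sZ|\ge(1-o(1))\,\alpha s^2(\ln k)/2$. With $\rho=s^2/\sigma^2$, its probability is at most

$$\exp\big(-(1-o(1))\,\alpha^2s^2(\ln k)^2/8\big)=n^{-\alpha^2\rho+o(1)} .$$

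Suppose that, for some $\zeta>0$, an efficient learner used at most $n^{\rho-\zeta}$ examples for infinitely many $n$. Choose $\alpha<1$ with $\alpha^2\rho>\rho-\zeta$. Then (12) holds, and Claim 4 contradicts the assumption. □

This class has only $2^k$ members, so least squares by exhaustive search learns it to constant accuracy from $n^{o(1)}$ examples at any fixed variance. The cost in Theorem 5 is thus purely computational. Also, since $k/\ln n\to\infty$, the class is not efficiently learnable by statistical queries (Kearns (1998)).

### 5.2 The condition on the tails

**Theorem 6:** Assume LPN(1/2), and let $\nu$ have an even log-concave density. Then every class in $\mathcal E_p$ is efficiently learnable under $\nu$ if and only if $\nu$ has tails of order $p$. In particular, all the inclusions in Corollary 1 are strict.

**Proof:** Sufficiency is Theorem 2. For necessity, take $\mathrm{PAR}_k$ with $k=\min\big(n,\lceil\exp((\ln n)^{1/q})\rceil\big)$.

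We first check that this class is in $\mathcal E_p$. For the density proportional to $e^{-y^p}$ we have $D(w)\ge w^{p-1}$. So Claim 3 applies with $\theta=(\ln 8k)^{1/(p-1)}$ and $\pi=\Omega(e^{-\theta^p})=n^{-1-o(1)}$.

Now let $\nu$ have density $e^{-V}$, and suppose that its tails are not of order $p$. Then its support is unbounded, so $V$ is finite. Put $V_0=V-V(0)$, which increases to infinity on $[0,\infty)$. Convexity gives $V(y+u)\ge V_0(y)+V(u)$ for $y,u\ge0$, and hence

$$\mathbf{Pr}\{|\nu|>y\}\le e^{-V_0(y)}. \tag{13}$$

Note that $D(y+1)=V_0(y+2)-V_0(y)$. Suppose that $D(y+1)\ge cV_0(y)^{1-1/p}$ for some $c>0$ and all large $y$. Then, for all large $y$,

$$V_0(y+2)^{1/p}\ge V_0(y)^{1/p}+\frac c{2p}.$$

This gives $V_0(y)=\Omega(y^p)$, so by (13) the tails are of order $p$, contrary to our supposition. Hence there is a sequence $y_j\to\infty$ with

$$D(y_j+1)^q=o(V_0(y_j)).$$

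Choose integers $n_j$ such that $\ln n_j$ is asymptotic to the geometric mean of $V_0(y_j)$ and $1+D(y_j+1)^q$. Then $n_j\to\infty$, and

$$D(y_j+1)=o(\ln k(n_j)),\qquad\ln n_j=o(V_0(y_j)).$$

Take $n=n_j$ and $\alpha=1/2$. By the first relation, for large $j$ the event in (12) implies $|1+\nu|>y_j+1$, and so $|\nu|>y_j$. By (13) and the second relation, its probability is smaller than every inverse power of $n_j$. Thus (12) holds for every efficient learner, and Claim 4 shows that none exists.

Finally, the density proportional to $e^{-y^p}$ is even and log-concave, and its tails are not of order $p+2$. Hence $\mathcal E_{p+2}\ne\mathcal E_p$. □

**Example 2:** Laplace noise does not have tails of order 2. Under LPN(1/2), therefore, one class is efficiently learnable under Gaussian noise of every fixed variance, but not under Laplace noise of any fixed positive variance.

## 6. Conclusion

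For distribution-free learning of bounded functions in polynomial time, tolerance of a fixed amount of Gaussian noise implies tolerance of every fixed amount, with no further hypothesis on the class or the learner. Among the densities $e^{-U}$ with $U$ a polynomial, only the degree of $U$ affects what can be learned efficiently. If learning parities with low noise is hard, each degree gives a different answer, and the Gaussian reduction has the best possible exponent.

We have not determined whether tolerance of small uniform noise implies tolerance of large uniform noise for real-valued classes, or whether the running time in Theorem 4 can be made polynomial.

## 7. References

Abbe, E., and Boix-Adserà, E., (2022). On the non-universality of deep learning: quantifying the cost of symmetry, arXiv:2208.03113.

Alekhnovich, M., (2003). More on average case vs approximation complexity, Proc. 44th IEEE Foundations of Computer Science, pp. 298-307.

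Angluin, D., and Laird, P., (1988). Learning from noisy examples, Machine Learning, Vol. 2, pp. 343-370.

Barker, A.A., (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, Australian J. of Physics, Vol. 18, pp. 119-133.

Bartlett, P.L., Long, P.M., and Williamson, R.C., (1996). Fat-shattering and the learnability of real-valued functions, J. of Computer and System Sciences, Vol. 52, pp. 434-452.

Blanc, G., Huang, Y., Malkin, T., and Servedio, R.A., (2025). Is nasty noise actually harder than malicious noise?, arXiv:2511.09763.

Blum, A., Kalai, A., and Wasserman, H., (2003). Noise-tolerant learning, the parity problem, and the statistical query model, JACM, Vol. 50, pp. 506-519.

Brennan, M., Bresler, G., and Huleihel, W., (2018). Reducibility and computational lower bounds for problems with planted sparse structure, Proc. 31st Conference on Learning Theory.

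Fiurášek, J., and Cerf, N.J., (2012). Gaussian postselection and virtual noiseless amplification in continuous-variable quantum key distribution, Physical Review A, Vol. 86, 060302.

Helmbold, D., Sloan, R., and Warmuth, M.K., (1992). Learning integer lattices, SIAM J. on Computing, Vol. 21, pp. 240-266.

Hirschman, I.I., and Widder, D.V., (1955). The Convolution Transform, Princeton University Press.

Kearns, M., (1998). Efficient noise-tolerant learning from statistical queries, JACM, Vol. 45, pp. 983-1006.

Lou, M., Bresler, G., and Pananjady, A., (2024). Computationally efficient reductions between some statistical models, arXiv:2402.07717.

Lou, M., Bresler, G., and Pananjady, A., (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs, arXiv:2510.07250.

Natarajan, B.K., (1994). On learning functions from noise-free and noisy samples via Occam's Razor, Hewlett-Packard Laboratories Tech. Report HPL-94-112.

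Schapire, R.E., (1990). The strength of weak learnability, Machine Learning, Vol. 5, pp. 197-227.
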